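\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{{\rm i}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\einf}{\epsilon_\infty}

\begin{document}
\title{Stability Limits of Fixed-Point Iterations for the Pseudospectral Abscissa of a Matrix Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ahmed and Mengi proposed two fixed-point iterations for the $\epsilon$-pseudospectral abscissa of a nonlinear eigenvalue problem. In their experiments, only the second still converges near the level $\einf$ above which the pseudospectrum is unbounded. We study the local stability of both for matrix polynomials of degree $m$ whose leading coefficient is invertible and subject to perturbation. For almost every complex polynomial and all $\epsilon$ close to $\einf$, the first iteration is linearly unstable at the rightmost point, with a multiplier of order $-(\einf-\epsilon)^{-1}$. The two iterations have the multipliers of the members $\gamma=0$ and $\gamma=1$ of a family with a damping parameter $\gamma$. Consider the polynomials whose abscissa diverges at $\einf$ and whose leading coefficient has a simple smallest singular value. We prove that linear instability near $\einf$ is excluded for all of them if and only if $\gamma\ge(2j+1)/(2m)$, where $j\le m$ is an explicit integer determined by the weights. In particular, the second iteration can be unstable for a $2\times2$ quadratic. A sharp curvature bound shows that it is never linearly unstable for a scalar polynomial with positive abscissa.
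\end{abstract}

\section{Introduction}
Let $P(\lambda)=A_0+\lambda A_1+\dots+\lambda^mA_m$, $m\ge1$, have coefficients in ${\mathbb C}^{n\times n}$, with $A_m$ invertible. Let $w_0,\dots,w_m\ge0$ be weights with $w_m>0$. The eigenvalues of all the polynomials $\sum_l\lambda^l(A_l+w_l\Delta_l)$ with $\|[\Delta_0\ \cdots\ \Delta_m]\|_2\le\epsilon$ form the $\epsilon$-pseudospectrum
\[
\Lambda_\epsilon(P)=\{z\in{\mathbb C}\;|\;\smin(P(z))\le\epsilon W(z)\},
\qquad W(z):=\Big(\sum_{l=0}^mw_l^2|z|^{2l}\Big)^{1/2};
\]
see \cite{TisH01,AhmM25}. The largest real part of a point in this set is the pseudospectral abscissa $\alpha_\epsilon$. Throughout, ``rightmost'' means globally rightmost. Letting $z\to\infty$ shows, as in \cite{LanP05}, that the set is compact below the level
\[
\einf:=\smin(A_m)/w_m
\]
and unbounded above it. We take $0<\epsilon<\einf$, and measure the distance to the threshold by $\delta:=\log(\einf/\epsilon)$.

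Criss-cross algorithms \cite{BurLO03,MehM24} compute $\alpha_\epsilon$ for small problems. For large matrices, Guglielmi and Overton \cite{GugO11} introduced an iteration on rank-one perturbations and proved its local convergence for small $\epsilon$. Michiels and Guglielmi \cite{MicG12} extended the iteration to nonlinear eigenvalue problems; related methods are surveyed in \cite{NofP26}. Ahmed and Mengi \cite{AhmM25} derived two simpler iterations from eigenvalue perturbation theory. Their Algorithm~1 perturbs the coefficients of $P$, whereas their Algorithm~3 adds a constant matrix to $P/W$. We keep these names.

The fixed-point theorems in \cite{AhmM25} are the same for both algorithms, and give no rates. Yet the algorithms behave differently. On a quadratic problem with $\einf=1$, Algorithm~1 is the faster one at $\epsilon=0.4$ and does not converge at $\epsilon=0.8$, while Algorithm~3 converges in both cases. Here we show that the failure of Algorithm~1 near $\einf$ is generic, and we find the limits of the robustness of Algorithm~3.

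To this end, we add a damping parameter $\gamma\ge0$ to Algorithm~1. The original algorithm is $\gamma=0$, and Algorithm~3 turns out to have the same multiplier as $\gamma=1$. Let
\begin{equation}\label{eq:j}
j:=\min\big(\{l\in\{1,\dots,m\}\;|\;w_{m-l}>0\}\cup\{m\}\big).
\end{equation}
With instability understood in the linearized sense, the results are as follows.
\begin{enumerate}
\item For almost every complex $P$, Algorithm~1 is unstable at every rightmost point for all $\epsilon$ close to $\einf$. So it is for undamped vibrating systems whose mass matrix has a simple smallest eigenvalue, apart from one explicit degenerate case (Corollaries \ref{cor:generic} and \ref{cor:undamped}).
\item Over all $P$ with $\smin(A_m)$ simple and $\alpha_\epsilon\to\infty$ as $\epsilon\uparrow\einf$, the least damping that excludes instability near $\einf$ is exactly $(2j+1)/(2m)$. Thus Algorithm~3 suffices on this class if and only if one of $w_1,\dots,w_{m-1}$ is positive (Theorem \ref{thm:sharp}).
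\item Over all scalar polynomials, all weights and all $\epsilon<\einf$ with $\alpha_\epsilon>0$, the least damping that excludes instability is exactly $1$ (Corollary \ref{cor:scalar} and Example \ref{ex:extremal}).
\item The eigenvalue problem in Algorithm~3 is not holomorphic. If it is made holomorphic by substituting for $W$ a function chosen independently of $P$ and $\epsilon$, the worst-case convergence factor is at least $1-{\mathcal O}(\delta)$ (Theorem \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:lin} linearizes the iterations. This technique is standard, and was applied to the matrix iteration in \cite{GugO11}; our concern is the effect of $W$. Section \ref{sec:threshold} treats the limit $\epsilon\uparrow\einf$. Section \ref{sec:curv} bounds the curvature at a rightmost point, and Section \ref{sec:lower} contains the lower bound for holomorphic substitutes.

\section{Linearization of the fixed-point iterations at a rightmost point}\label{sec:lin}
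Write $z=x+\ii y$, $D:=\partial_x-\ii\partial_y$, $\sigma(z):=\smin(P(z))$ and $\ell:=\log(\sigma/W)$. Suppose $z\ne0$ and $\sigma(z)$ is positive and simple. Let $u=u(z)$, $v=v(z)$ be unit singular vectors with $P(z)v=\sigma u$. Then
\begin{equation}\label{eq:D}
D\log\sigma=\frac{u^\ast P'(z)v}{\sigma},\qquad
D\log W=\frac{\nu}{z},\qquad
\nu:=\frac{\sum_ll\,w_l^2|z|^{2l}}{W(z)^2}\in(0,m].
\end{equation}

\subsection{A common form for the iterations}
Every iteration that we consider sends $z$ to a rightmost solution $\lambda$ of
\begin{equation}\label{eq:iter}
\det\big\{P(\lambda)-\epsilon\,e^{\ii\psi(z)}\,\omega(\lambda,z)\,u(z)v(z)^\ast\big\}=0,
\qquad\text{where }\ \omega(z,z)=W(z).
\end{equation}
By (\ref{eq:D}), the normalization of the singular vectors in both algorithms of \cite{AhmM25} amounts to $\psi=\arg D\ell$. Algorithm~3 uses $\omega(\lambda,z)=W(\lambda)$, and Algorithm~1 uses
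\[
\omega_1(\lambda,z):=\frac{1}{W(z)}\sum_{l=0}^mw_l^2\lambda^l\overline z^{\,l}.
\]
In both cases $|\omega(\lambda,z)|\le W(\lambda)$, so all solutions of (\ref{eq:iter}) lie in $\Lambda_\epsilon(P)$.

For $\gamma\ge0$, we define the \emph{$\gamma$-damped iteration} by
\begin{equation}\label{eq:damped}
\omega=\omega_1,\qquad \psi=\arg\big(D\ell+\gamma\max\{\partial_x\log W,0\}\big).
\end{equation}
It differs from Algorithm~1 in a single scalar, and has the same cost per step.

\subsection{Expressions for the multipliers}
\begin{definition}
A rightmost point $z_\ast$ of $\Lambda_\epsilon(P)$ is \emph{regular} if $\re z_\ast>0$ and $\sigma(z_\ast)$ is simple.
\end{definition}

Near a regular point, $-\ell=\log W+\log\|P^{-1}\|_2$ is smooth and subharmonic. Moreover, $\ell(z_\ast)=\log\epsilon$, and $\ell>\log\epsilon$ on $\re z>\alpha_\epsilon$. Hence $\ell_y=0$ and $\ell_{yy}\ge0$ at $z_\ast$, and Hopf's lemma gives $\ell_x>0$ there. We set
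\[
a:=\ell_x(z_\ast)>0,\qquad b:=\partial_x\log W(z_\ast)>0,\qquad \kappa:=\ell_{yy}(z_\ast)/a\ge0.
\]
The number $\kappa$ is the curvature of the boundary of $\Lambda_\epsilon(P)$ at $z_\ast$.

For $\lambda,z$ near $z_\ast$, let $g(\lambda,z):=\log\{\omega(\lambda,z)\,v(z)^\ast P(\lambda)^{-1}u(z)\}$. Since $g(z,z)=-\ell(z)$, equation (\ref{eq:iter}) becomes
\[
g(\lambda,z)-g(z,z)=\ell(z)-\log\epsilon-\ii\psi(z).
\]
Let $G:{\mathbb C}\to{\mathbb C}$ be the real-linear differential of $g(\cdot,z_\ast)$ at $z_\ast$. If $G$ is invertible, there is a unique smooth solution $\lambda(z)$ near $z_\ast$. We call it the \emph{local branch}. For $\psi$ as in (\ref{eq:damped}), its differential at $z_\ast$ satisfies
\begin{equation}\label{eq:diff}
G(d\lambda-dz)=a\,dx+\ii\,\frac{\ell_{xy}\,dx+a\kappa\,dy}{a+\gamma b}.
\end{equation}

If $\omega$ is holomorphic in $\lambda$, then (\ref{eq:D}) gives
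\begin{equation}\label{eq:d}
G(\zeta)=-(a+d)\zeta,\qquad
d=d(z_\ast):=D\log W(z_\ast)-\partial_\lambda\log\omega(z_\ast,z_\ast).
\end{equation}
For $\omega_1$ we have $d=0$. If instead $\omega=W(\lambda)$, then
\[
G(\zeta)=\re(\zeta D\log W)-\zeta D\log\sigma,
\]
so that $\re G(\zeta)=-a\re\zeta$ and $G(\ii)=-\ii(a+b)$. For each of these two choices, the real part of (\ref{eq:diff}) says that $\re d\lambda=0$. The imaginary part with $dx=0$ then gives the remaining eigenvalue of the Jacobian. This proves the following result.

\begin{theorem}\label{thm:mult}
Let $z_\ast$ be a regular rightmost point, and let $J$ be the Jacobian of the local branch at $z_\ast$.
\begin{enumerate}
\item For the $\gamma$-damped iteration, the eigenvalues of $J$ are $0$ and the multiplier
\[
r(\gamma):=1-\frac{\kappa}{a+\gamma b}.
\]
In particular, the multiplier of Algorithm~1 is $r(0)$.
\item For Algorithm~3, the eigenvalues of $J$ are $0$ and $r(1)$.
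\item Suppose $\psi=\arg D\ell$, $\omega$ is smooth and holomorphic in $\lambda$, and $a+d\ne0$. Then, with complex numbers acting on ${\mathbb R}^2={\mathbb C}$ by multiplication,
\begin{equation}\label{eq:J}
J=I-\frac1{a+d}\begin{bmatrix}a&0\\ \ell_{xy}/a&\kappa\end{bmatrix}.
\end{equation}
\end{enumerate}
\end{theorem}

We call an iteration \emph{unstable} at $z_\ast$ if the spectral radius of $J$ exceeds one. In parts 1 and 2 this means $r<-1$. A run that converges to $z_\ast$ must eventually follow the local branch. If $r<-1$, the stable manifold theorem therefore forces such a run to land exactly on one particular curve through $z_\ast$.

Conversely, suppose $|r|<1$ and $z_\ast$ is the only rightmost point. All solutions of (\ref{eq:iter}) lie in the compact set $\Lambda_\epsilon(P)$, so for $z$ near $z_\ast$ the rightmost one is the local branch. The iteration then converges locally. The borderline value $r=1$ occurs only if $\kappa=0$.

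\begin{example}\label{ex:osc}
Consider an oscillator with uncertain mass: $P(\lambda)=\lambda^2+1$ and $W(z)=|z|^2$, so $\einf=1$. With $\rho=|z|$,
\[
|P(z)|^2-\epsilon^2W(z)^2=(1-\epsilon^2)\Big(\rho^2-\frac1{1-\epsilon^2}\Big)^2+4x^2-\frac{\epsilon^2}{1-\epsilon^2}.
\]
Thus the rightmost points have $\rho=(1-\epsilon^2)^{-1/2}$ and $\alpha_\epsilon=\epsilon\rho/2$. Differentiation gives $a=2(1-\epsilon^2)/(\epsilon\rho)$, $b=\epsilon/\rho$ and $\kappa=(4-\epsilon^2)/(2\epsilon\rho)$. Consequently,
\[
r(0)=-\frac{3\epsilon^2}{4(1-\epsilon^2)},\qquad r(1)=-\frac{\epsilon^2}{4-2\epsilon^2}.
\]
Algorithm~1 is unstable exactly when $\epsilon>2/\sqrt7\approx0.756$, whereas $|r(1)|<1/2$ for all $\epsilon<1$. The test problem in \cite{AhmM25} is not scalar, but its failure at $\epsilon=0.8$ is consistent with this value.

The resulting error can be arbitrarily large. With $\theta=\arg z$, a step of Algorithm~1 reads $\lambda^{-2}=-1-\epsilon e^{-3\ii\theta}$, $\re\lambda\ge0$. The initial step from the eigenvalue $\ii$ has the same form. At $\epsilon=1$, this recursion produces the arguments $\pi/2$, $3\pi/8$, $9\pi/32$. For $|\theta|\in[\pi/4,8\pi/25]$ it acts as
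\[
|\theta|\;\mapsto\;\pi/2-3|\theta|/4.
\]
This map contracts the interval into its interior, and has the fixed point $2\pi/7$. The contraction persists for $\epsilon$ near $1$, as the map depends smoothly on $\epsilon$ there. The real parts of the iterates then converge. As $\epsilon\uparrow1$, their limit tends to $\cos(2\pi/7)/\sqrt{2\cos(3\pi/7)}\approx0.93$, while $\alpha_\epsilon\to\infty$.
\end{example}

\section{The iterations near the threshold of boundedness}\label{sec:threshold}
Suppose $\smin(A_m)$ is simple, with unit singular vectors $u_\infty,v_\infty$ such that $A_mv_\infty=\smin(A_m)u_\infty$. In the variable $\xi=1/z$, let
\[
R(\xi):=\sum_{l=0}^m\xi^lA_{m-l},\qquad V(\xi):=\Big(\sum_{l=0}^mw_{m-l}^2|\xi|^{2l}\Big)^{1/2}.
\]
The function
\[
h(\xi):=\log\frac{\einf V(\xi)}{\smin(R(\xi))}=\log\einf-\ell(1/\xi)
\]
is real-analytic and subharmonic near $0$. A point $z$ of large modulus lies in $\Lambda_\epsilon(P)$ if and only if $h(1/z)\ge\delta$. To first order,
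\begin{equation}\label{eq:c}
h(\xi)=-\re(c\,\xi)+{\mathcal O}(|\xi|^2),\qquad c:=\frac{u_\infty^\ast A_{m-1}v_\infty}{\smin(A_m)}.
\end{equation}

\begin{assumption}\label{ass}
The singular value $\smin(A_m)$ is simple, $h$ does not vanish identically near $0$, and $c$ is not a positive real number.
\end{assumption}

Given the first condition, the other two say exactly that $\alpha_\epsilon\to\infty$ as $\epsilon\uparrow\einf$. Indeed, if $h\equiv0$ near $0$, the sets $\Lambda_\epsilon(P)$ are uniformly bounded. If $c>0$, then $h(1/z)=(-c\re z+{\mathcal O}(1))/|z|^2$, so $\alpha_\epsilon$ is again bounded. The converse is part of Theorem \ref{thm:asym}.

\subsection{The limiting shape of the pseudospectrum}
Let $h_k$ be the nonzero homogeneous term of lowest degree $k$ in the Taylor series of $h$. Define the trigonometric polynomial $T$ by
\[
h_k(1/z)=\rho^{-k}T(\theta),\qquad z=\rho e^{\ii\theta}.
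\]
The next lemma is the reason that our bounds do not depend on $n$. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:T}
Under Assumption \ref{ass}, with $j$ as in (\ref{eq:j}), the following hold.
\begin{enumerate}
\item $T''+k^2T\ge0$, and $T$ takes a positive value in $(-\pi/2,\pi/2)$.
\item $k\le2j$. If $k=2j$, then $T''+k^2T>0$ everywhere.
\end{enumerate}
\end{lemma}

Let $\tau>0$ be the maximum of $T(\theta)\cos^k\theta$ over $(-\pi/2,\pi/2)$. For a maximizer $\theta$, put
\begin{equation}\label{eq:chi}
\chi:=k+1-\frac{T''(\theta)+k^2T(\theta)}{k\,T(\theta)}\cos^2\theta.
\end{equation}

\begin{theorem}\label{thm:asym}
Suppose Assumption \ref{ass} holds, and let $\epsilon\uparrow\einf$. Then $\alpha_\epsilon\sim(\tau/\delta)^{1/k}$, all rightmost points are eventually regular, and their arguments accumulate only at maximizers of $T(\theta)\cos^k\theta$. Along any sequence of rightmost points whose arguments tend to $\theta$,
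\begin{equation}\label{eq:limits}
\delta\,(1-r(0))\to\frac{\chi\cos^2\theta}{k},\qquad\quad
r(\gamma)\to1-\frac{\chi}{\gamma m}\quad(\gamma>0).
\end{equation}
Moreover, $0\le\chi<2j+1$.
\end{theorem}
\begin{proof}
Put $z=\delta^{-1/k}Z$. On every set $|Z|\ge\rho_0>0$, the function $h(1/z)/\delta$ converges uniformly, with its first two derivatives in $Z$, to
\[
H(Z):=|Z|^{-k}T(\arg Z).
\]
The set $\{H\ge1\}$ is bounded. Its largest real part is $\tau^{1/k}$, attained exactly at the points $T(\theta)^{1/k}e^{\ii\theta}$ with $\theta$ a maximizer. Each such point is a radial limit of points where $H>1$. Taking $\rho_0<\tau^{1/k}$, we obtain the assertions on $\alpha_\epsilon$ and on the arguments. The rightmost points are eventually regular, since $\smin(R(\xi))$ is simple for small $\xi$.

At a limit point $Z=X+\ii Y$ we have $H=1$ and $H_Y=0$. Euler's identity for the homogeneous functions $H$ and $H_Y$ gives
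\[
XH_X=-k,\qquad XH_{XY}+YH_{YY}=0.
\]
The curve $H=1$ has the polar equation $\log|Z|=q(\theta)$, where $q=k^{-1}\log T$. At a maximizer, $q'=\tan\theta$ and $q''=T''/(kT)-k\tan^2\theta$. The curvature there is
\[
\frac{1+q'^2-q''}{|Z|(1+q'^2)^{3/2}}=\frac{\chi\cos\theta}{|Z|}=\frac{\chi\cos^2\theta}{X}.
\]
Also $\nu\to m$ in (\ref{eq:D}). Undoing the scaling, we get
\begin{equation}\label{eq:abk}
\frac{\alpha_\epsilon a}{\delta}\to k,\quad
\alpha_\epsilon b\to m\cos^2\theta,\quad
\alpha_\epsilon\kappa\to\chi\cos^2\theta,\quad
\frac{\alpha_\epsilon\ell_{xy}}{a}\to-\chi\sin\theta\cos\theta.
\end{equation}
Now (\ref{eq:limits}) follows from Theorem \ref{thm:mult}, and $\chi\ge0$ follows from $\kappa\ge0$. By Lemma \ref{lem:T}, we have $\chi\le k+1\le2j+1$, and the first inequality is strict if $k=2j$.
\end{proof}

\subsection{Instability of Algorithm 1}
By (\ref{eq:limits}), $r(0)\to-\infty$ whenever $\chi>0$. We verify this condition for two classes of polynomials.

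\begin{corollary}\label{cor:generic}
Suppose $\smin(A_m)$ is simple and $c\notin[0,\infty)$. These conditions hold for Lebesgue-almost every complex $P$ of given size and degree. Then, at the rightmost points,
\[
r(0)\sim-\frac{1-\re c/|c|}{\delta},\qquad r(1)\to1-\frac2m\qquad\text{as }\epsilon\uparrow\einf.
\]
In particular, Algorithm~1 is unstable at every rightmost point for all $\epsilon$ close to $\einf$.
\end{corollary}
\begin{proof}
By (\ref{eq:c}), $k=1$ and $T(\theta)=|c|\cos(\theta-\vartheta)$, where $\vartheta=\arg(-c)\in(-\pi,\pi)$. The only maximizer is $\theta=\vartheta/2$, and $2\cos^2\theta=1-\re c/|c|$. Since $T''+T=0$, we have $\chi=2$. Finally, almost every $A_m$ has simple singular values, and for such $A_m$ the number $c$ is a nonzero complex-linear function of $A_{m-1}$.
\end{proof}

For a generic complex quadratic, then, the multiplier of Algorithm~1 diverges while that of Algorithm~3 tends to zero.

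\begin{corollary}\label{cor:undamped}
Let $P(\lambda)=\lambda^2M+K$, with $M,K$ Hermitian positive definite. Suppose the smallest eigenvalue of $M$ is simple, with unit eigenvector $e$. Put $\mu:=e^\ast Ke/e^\ast Me$ and $\beta:=w_1^2/(2w_2^2)$, and suppose $\beta\ne3\mu$. Then, at the rightmost points, $r(0)\to-\infty$ and $r(1)$ tends to a limit in $[-1/2,1)$ as $\epsilon\uparrow\einf$.

For each fixed $\epsilon$ close to $\einf$, Algorithm~1 is also unstable at every rightmost point for $\lambda^2M+\lambda C+K$, provided $\|C\|_2$ is small enough, depending on $\epsilon$.
\end{corollary}
\begin{proof}
Here $h(\xi)=\beta|\xi|^2-\mu\re\xi^2+{\mathcal O}(|\xi|^4)$. Thus $k=2$, $T=\beta-\mu\cos2\theta$ and $T''+4T=4\beta$. With $s=\cos^2\theta$, the function to be maximized is $(\beta+\mu-2\mu s)s$. Therefore
\[
(s,\chi)=\Big(\frac{\beta+\mu}{4\mu},\;3-\frac\beta\mu\Big)\ \text{ if }\beta<3\mu,\qquad
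(s,\chi)=\Big(1,\;\frac{\beta-3\mu}{\beta-\mu}\Big)\ \text{ if }\beta>3\mu.
\]
In both cases $0<\chi\le3$, and (\ref{eq:limits}) applies.

Now fix $\epsilon$ such that all rightmost points for $C=0$ are regular with $r(0)<-1$. Since $a>0$, each of them is a limit of points where $\sigma<\epsilon W$. The pseudospectra are uniformly bounded for small $C$, so their rightmost points accumulate, as $C\to0$, only at those for $C=0$. The strict inequality $r(0)<-1$ persists by continuity.
\end{proof}

\subsection{The least damping that excludes instability}
We now come to the main result.

\begin{theorem}\label{thm:sharp}
Fix $m$ and the weights, and let $\gamma_\ast:=(2j+1)/(2m)$, with $j$ as in (\ref{eq:j}).
\begin{enumerate}
\item Let $\gamma\ge\gamma_\ast$, and let $P$ be of any size and satisfy Assumption \ref{ass}. Then $-1<r(\gamma)\le1$ at every rightmost point, for all $\epsilon$ sufficiently close to $\einf$.
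\item Let $0\le\gamma<\gamma_\ast$. There is a real symmetric $2\times2$ polynomial satisfying Assumption \ref{ass} such that $r(\gamma)<-1$ at every rightmost point, for all $\epsilon$ sufficiently close to $\einf$.
\end{enumerate}
In particular, Algorithm~3 is free of instability near $\einf$ for all $P$ satisfying Assumption \ref{ass} if and only if $w_l>0$ for some $0<l<m$.
\end{theorem}
\begin{proof}
If $\gamma\ge\gamma_\ast$, Theorem \ref{thm:asym} shows that every accumulation point of $r(\gamma)$ is of the form $1-\chi/(\gamma m)$ with $\chi<2j+1\le2\gamma m$. It thus exceeds $-1$, which proves part 1.

For part 2, let $\mu>1$ and
\begin{equation}\label{eq:example}
P(\lambda)=\lambda^m\begin{bmatrix}1&0\\0&\mu\end{bmatrix}+\lambda^{m-j}\begin{bmatrix}0&\mu\\ \mu&0\end{bmatrix}.
\end{equation}
With $\eta=\mu\xi^j$, the squared singular values $s$ of $R(\xi)$ solve
\[
s^2-(1+\mu^2+2|\eta|^2)s+|\mu-\eta^2|^2=0.
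\]
The smaller root is $1-2(|\eta|^2+\mu\re\eta^2)/(\mu^2-1)+{\mathcal O}(|\eta|^4)$. Hence Assumption \ref{ass} holds, $k=2j$, and
\[
T(\theta)=c_0+c_1\cos2j\theta,\qquad
c_0=\frac{w_{m-j}^2}{2w_m^2}+\frac{\mu^2}{\mu^2-1},\qquad c_1=\frac{\mu^3}{\mu^2-1}.
\]
The only maximizer is $\theta=0$, where
\[
\chi=2j+1-\frac{2j\,c_0}{c_0+c_1}.
\]
This tends to $2j+1$ as $\mu\to\infty$. Choose $\mu$ with $\chi>2\gamma m$, and apply (\ref{eq:limits}). The last assertion holds because $\gamma_\ast\le1$ if and only if $j<m$.
\end{proof}

\begin{example}
For quadratics with $w_1>0$, as in the experiments of \cite{AhmM25}, we have $\gamma_\ast=3/4$. If only the mass and stiffness matrices are perturbed, then $\gamma_\ast=5/4$. For instance, let $w_0=w_2=1$, $w_1=0$, and take $\mu=7$ in (\ref{eq:example}). Then $\chi=5-73/104$, and the multiplier of Algorithm~3 tends to $-239/208$. Both algorithms of \cite{AhmM25} are unstable for this polynomial near $\einf=1$.
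\end{example}

\section{A sharp bound on the curvature at a rightmost point}\label{sec:curv}
We next allow any $\epsilon<\einf$. The proof below completes a rational function to a matrix that is unitary on a line, a device that goes back to Darlington \cite{Dar39}. The resulting estimate is akin to the Bernstein inequalities for rational functions in \cite{BorE96}.

\begin{theorem}\label{thm:curv}
Let $z_\ast$ be a regular rightmost point, and let $\lambda_1,\dots,\lambda_{mn}$ be the eigenvalues of $P$. Then
\[
\kappa+a\;\le\;2S,\qquad\text{where}\quad S:=\sum_{l=1}^{mn}\re\frac1{z_\ast-\lambda_l}.
\]
\end{theorem}
\begin{proof}
With $u,v$ the singular vectors at $z_\ast$, let
\[
f(\zeta):=\epsilon\,\omega_1(z_\ast+\zeta,z_\ast)\,v^\ast P(z_\ast+\zeta)^{-1}u,
\qquad p(\zeta):=\frac{\det P(z_\ast+\zeta)}{\det P(z_\ast)}.
\]
Then $f=q/p$ for a polynomial $q$ of degree at most $mn=\deg p$. We have $p(0)=q(0)=1$ and $\re p'(0)=S$, and (\ref{eq:d}) gives $f'(0)=-a$.

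Nonzero eigenvalues are interior points of $\Lambda_\epsilon(P)$, and $\alpha_\epsilon>0$. Hence $p$ has no zeros in $\re\zeta\ge0$. On this half-plane,
\begin{equation}\label{eq:fbound}
|f(\zeta)|\le\epsilon\,e^{-\ell(z_\ast+\zeta)}\le1.
\end{equation}
So $|p|^2-|q|^2$ is a nonnegative polynomial on the imaginary axis. It equals $|s|^2$ there for a polynomial $s$ with $\deg s\le mn$ and $s(0)=0$. Writing $q^\#(\zeta):=\overline{q(-\overline\zeta)}$, define
\[
U:=\frac1p\begin{bmatrix}q&s\\-s^\#&q^\#\end{bmatrix}.
\]
This function is holomorphic and bounded on the right half-plane, and unitary on the imaginary axis. By the maximum principle, $\|U\|_2\le1$ on the half-plane. As $U(0)=I$, the matrix
\[
-\frac{U'(0)+U'(0)^\ast}{2}=\begin{bmatrix}a&-s'(0)\\-\overline{s'(0)}&2S-a\end{bmatrix}
\]
is positive semidefinite. Thus $|s'(0)|^2\le a(2S-a)$.

On the other hand, (\ref{eq:fbound}) gives, for real $t\to0$,
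\[
|s'(0)|^2t^2+{\mathcal O}(t^3)=1-|f(\ii t)|^2\ge1-\epsilon^2e^{-2\ell(z_\ast+\ii t)}=a\kappa\,t^2+{\mathcal O}(t^3).
\]
Therefore $a\kappa\le a(2S-a)$.
\end{proof}

\begin{corollary}\label{cor:scalar}
Suppose $P$ is scalar, or $P=U_1\operatorname{diag}(p_1,\dots,p_n)U_2$ with constant unitary $U_1,U_2$. For all weights, all $\epsilon<\einf$ and all $\gamma\ge1$, every regular rightmost point satisfies
\[
-1<-\frac{b}{a+b}\le r(\gamma)\le1.
\]
In particular, Algorithm~3 is not unstable at any such point.
\end{corollary}
\begin{proof}
If $n=1$, then $S=\partial_x\log|P|=a+b$, so Theorem \ref{thm:curv} reads $\kappa\le a+2b$. Substitute this in Theorem \ref{thm:mult}. In the diagonal case, $\sigma=|p_l|$ near $z_\ast$ for a single $l$, and $z_\ast$ is a rightmost point of $\Lambda_\epsilon(p_l)$. The scalar case then applies.
\end{proof}

\begin{example}\label{ex:extremal}
The bound is attained in every degree. Let $W(z)=|z|^m$, $0<\eta<1$, and
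\[
P(\lambda)=\lambda^m+\eta(\lambda-2)^m,\qquad\epsilon=1-\eta,\qquad\einf=1+\eta.
\]
Then $e^\ell=|1+\eta B|$, where $B(z)=((z-2)/z)^m$ has modulus less than one on $\re z>1$. The rightmost points are therefore the points of the line $\re z=1$ where $B=-1$. At these points $b=m/|z|^2$ and $B'=2b$. Since $|B|=1$ along the line,
\[
a=\frac{2b\eta}{1-\eta},\qquad \ell_{yy}=\frac{4b^2\eta}{(1-\eta)^2},\qquad \kappa=\frac{2b}{1-\eta}=a+2b.
\]
It follows that
\[
r(\gamma)=1-\frac{2}{2\eta+\gamma(1-\eta)}.
\]
For every $\gamma<1$, this is less than $-1$ when $\eta$ is small. So the condition $\gamma\ge1$ in Corollary \ref{cor:scalar} cannot be relaxed. In this family, Algorithm~1 is unstable as soon as $\epsilon>\einf/3$.
\end{example}

\section{A lower bound for holomorphic substitutes of the weight}\label{sec:lower}
For Algorithm~3, equation (\ref{eq:iter}) is not a polynomial eigenvalue problem. An obvious way to make it one is to evaluate the weight at the previous iterate, that is, to take $\omega(\lambda,z)=W(z)$. Then $d=\nu/z_\ast$ in (\ref{eq:d}). In the setting of Theorem \ref{thm:asym}, equations (\ref{eq:J}) and (\ref{eq:abk}) give
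\[
\operatorname{tr}(I-J)\to\frac\chi m,\qquad\frac{\det(I-J)}{\delta}\to\frac{k\chi}{m^2}.
\]
If $\chi>0$, the eigenvalues of $J$ are therefore
\begin{equation}\label{eq:lag}
1-\frac\chi m+o(1)\qquad\text{and}\qquad1-\frac km\,\delta+o(\delta).
\end{equation}
The limiting multiplier of Algorithm~3 is retained, but its zero eigenvalue is replaced by one close to $1$. The next result shows that no other choice of $\omega$, made from the weights alone, improves on this order.

\begin{theorem}\label{thm:lower}
Fix $m$ and the weights. Let $\omega(\lambda,z)$ be smooth near $\{\lambda=z\ne0\}$ and holomorphic in $\lambda$, with $\omega(z,z)=W(z)$. Suppose it does not depend on $P$ or $\epsilon$, and let $\psi=\arg D\ell$. Then there are $C,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ there is a scalar polynomial of degree $m$ for which, at $\epsilon=e^{-\delta}\einf$, the rightmost point is unique and regular, and $J$ has spectral radius at least $1-C\delta$.
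\end{theorem}
\begin{proof}
Choose real numbers $x_i\to+\infty$ such that $x_i\,d(x_i)\to d_0\in{\mathbb C}\cup\{\infty\}$. Fix $\delta$, and let $t=e^{-\delta}$, $\epsilon=t/w_m$, and
\[
P_i(\lambda)=\lambda^{m-1}(\lambda-s_i),\qquad s_i:=x_i-\epsilon W(x_i)/x_i^{m-1}.
\]
Then $\ell(x_i)=\log\epsilon$ and $s_i/x_i\to1-t$. In the variable $Z=z/x_i$, the function $w_m^2e^{2\ell}$ converges uniformly on $|Z|\ge1/2$, with two derivatives, to $|1-(1-t)/Z|^2$.

The set where this limit is at most $t^2$ is a disk of radius $t/(1+t)$ with rightmost point $1$. For large $i$, all rightmost points are thus near $Z=1$, where the boundary is a strictly concave graph over the imaginary direction. By symmetry about the real axis, $x_i$ is the unique rightmost point, and $\ell_{xy}(x_i)=0$. Equation (\ref{eq:J}) yields
\[
I-J\to N:=\frac1{a_0+d_0}\begin{bmatrix}a_0&0\\0&\kappa_0\end{bmatrix},
\qquad a_0=\frac{1-t}{t},\quad\kappa_0=\frac{1+t}{t}.
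\]
Here $a_0+d_0\ne0$ for small $\delta$, and $N=0$ if $d_0=\infty$. For finite $d_0$,
\[
\det N=\frac{a_0\kappa_0}{|a_0+d_0|^2},\qquad\operatorname{tr}N=(a_0+\kappa_0)\re\frac1{a_0+d_0}.
\]
As $\delta\to0$, we have $a_0\sim\delta$ and $\kappa_0\to2$. There are three cases.
\begin{enumerate}
\item If $d_0=0$, then $I-N$ has the eigenvalue $1-\kappa_0/a_0\to-\infty$.
\item If $d_0$ is infinite, or nonzero and purely imaginary, then $\operatorname{tr}(I-N)=2+{\mathcal O}(\delta)$.
\item Otherwise $\det N={\mathcal O}(\delta)$, and $\operatorname{tr}N$ is bounded away from zero. So $N$ has an eigenvalue of size ${\mathcal O}(\delta)$.
\end{enumerate}
In each case the spectral radius of $I-N$ is at least $1-C'\delta$ for small $\delta$, with $C'$ depending only on $d_0$. Take $C=C'+1$ and $i$ large.
\end{proof}

The order of this bound is attained on the polynomials used in the proof. For $m\ge2$ and $\omega=W(z)$ we have $d_0=m$, and the spectral radius of $I-N$ is $1-\delta/m+o(\delta)$, in agreement with (\ref{eq:lag}). The damped iteration (\ref{eq:damped}) escapes the bound because it changes $\psi$ rather than $\omega$.

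\section{Concluding remarks}
For almost every complex matrix polynomial, Algorithm~1 of \cite{AhmM25} loses local convergence before $\epsilon$ reaches $\einf$. Algorithm~3 is more robust because, to first order, it damps the rotation of the perturbation. Its damping is exactly what scalar polynomials with positive abscissa require. For matrix polynomials satisfying Assumption \ref{ass}, the amount required near $\einf$ is $(2j+1)/(2m)$, which can exceed that of Algorithm~3. The iteration (\ref{eq:damped}) supplies any chosen amount at the cost of one polynomial eigenvalue problem and one singular triplet per step.

Apart from the run in Example \ref{ex:osc}, these results are local. They concern iterations without a line search such as the one in \cite{GugO11}, and we have not tested (\ref{eq:damped}) numerically. The limit $\epsilon\uparrow\einf$ remains to be analyzed when $\smin(A_m)$ is multiple, and when $c>0$. The latter case includes vibrating systems with a fixed positive definite damping matrix, for which Corollary \ref{cor:undamped} covers only light damping at a fixed $\epsilon$.

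\appendix
\section{Proof of Lemma \ref{lem:T}}\label{app}
\begin{proof}
The function $h_k$ is the locally uniform limit of the subharmonic functions $t^{-k}h(t\xi)$ as $t\downarrow0$. It is thus subharmonic, which in polar coordinates means $T''+k^2T\ge0$.

If $k=1$, then $T(\theta)=-\re(ce^{-\ii\theta})$ with $c\notin[0,\infty)$, and this is positive somewhere in $(-\pi/2,\pi/2)$. If $k\ge2$, integration by parts gives
\[
T(\theta)+T(\theta+\pi/k)=\frac1k\int_0^{\pi/k}(T''+k^2T)(\theta+t)\,\sin kt\;dt\;\ge\;0.
\]
If $T\le0$ on $(-\pi/2,\pi/2)$, it follows that $T$ vanishes on an interval. Then $T\equiv0$, a contradiction. This proves part 1.

For part 2, apply constant unitary transformations so that $A_m$ is diagonal and positive, with first entry $\smin(A_m)$. Partition
\[
R=\begin{bmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{bmatrix},\qquad
F:=R^{-1}=\begin{bmatrix}f&F_{12}\\F_{21}&F_{22}\end{bmatrix},
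\]
with $R_{11}$ and $f$ scalar. Near $\xi=0$ we have $\|F_{22}\|_2<|f|$, as well as
\[
F_{12}=-fR_{12}R_{22}^{-1},\qquad F_{21}=-fR_{22}^{-1}R_{21}.
\]
Hence $F_{12}$ and $F_{21}$ vanish at $0$ to the same orders as $R_{12}$ and $R_{21}$. Write
\[
h=\log|\smin(A_m)f|+E,\qquad E:=\log\frac{\|F\|_2}{|f|}+\log\frac{V}{w_m}.
\]
The first term of $h$ is harmonic, and both terms of $E$ are real-analytic and nonnegative. The norm of $F$ is at least the norms of its first row and first column. So there is $C_0>0$ such that, near $0$,
\begin{equation}\label{eq:E}
E\;\ge\;C_0\big(\|F_{12}\|_2^2+\|F_{21}\|_2^2+w_{m-j}^2|\xi|^{2j}\big).
\end{equation}

Suppose first that $w_{m-j}=0$, $R_{12}\equiv0$ and $R_{21}\equiv0$. Then $j=m$, $E\equiv0$, and $h=-\log|R_{11}/R_{11}(0)|$. As $R_{11}$ is a nonconstant polynomial of degree at most $m$, we get $k\le m<2j$.

In every other case, the right-hand side of (\ref{eq:E}) is at least a positive multiple of $|\xi|^{2j}$. This is clear if $w_{m-j}>0$. If $w_{m-j}=0$, then $j=m$, and one of $R_{12},R_{21}$ vanishes to order at most $m$. The lowest homogeneous term $E_l$ of $E$ therefore has degree $l\le2j$. It is nonnegative and nonzero, so its mean over the unit circle is positive. Homogeneous harmonic polynomials of positive degree have mean zero, and cannot cancel it. Hence $k\le l\le2j$.

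Finally, let $k=2j$. Then $l=2j$, and (\ref{eq:E}) forces $F_{12},F_{21}={\mathcal O}(\xi^j)$. The quantity $\log(\|F\|_2/|f|)$ is a nonnegative real-analytic function of the entries of $F$ near $F(0)$, and vanishes when $F_{12}$ and $F_{21}$ do. Its expansion in these two blocks thus starts with a real quadratic form. Also,
\[
\log\frac{V}{w_m}=\frac{w_{m-j}^2}{2w_m^2}|\xi|^{2j}+{\mathcal O}(|\xi|^{2j+2}).
\]
Consequently $E_{2j}=c_0|\xi|^{2j}+\re(c_1\xi^{2j})$, where $c_0>0$ is the mean over the unit circle. So $h_k$ differs from $c_0|\xi|^k$ by a harmonic polynomial, and $T''+k^2T=k^2c_0>0$.
\end{proof}

\end{document}
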